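# Embedding Location–Scale Families: One Family Can Be as Hard as the Whole Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a location–scale family on $\mathbb R^d$, $d\ge2$, with arbitrary invertible scale matrices, can be embedded in a Hilbert space under the Wasserstein metric $W_2$. The distortion always exceeds $2/\sqrt3$, and it can be infinite. In fact, we construct a smooth density, close to the normal one, whose images under a two-parameter linear group contain every finite subset of the Wasserstein space over $\mathbb R^d$, up to rescaling and arbitrarily small error. For the intrinsic metric targeted by Isomap, we construct a real-analytic density whose family contains, in the same sense, every finite metric space if $d\ge4$ and every planar graph metric if $d=3$. Both examples use ill-conditioned matrices. On compact sets of parameters the distortion of $W_2$ is always finite.

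## 1 Introduction

When the observations are probability distributions, a common first step is to represent them by points in a Euclidean space. *Classical scaling (CS)* does this from the pairwise distances in an ambient metric, and *Isomap* does it from the induced intrinsic distances. Arias-Castro and Qiao [6] evaluate both methods on benchmark models and find that the outcome depends heavily on the ambient metric. Their most favorable conclusion concerns location–scale families under $W_2$. We determine how far that conclusion extends.

### 1.1 Wasserstein multidimensional scaling

Section 3.4 of [6] asserts that $W_2$ induces a Euclidean metric on a location–scale family, which would make CS exact. The argument takes the affine map between two members to be an optimal transport. This is valid when its linear part is symmetric positive definite, and so covers translations and positive coordinatewise dilations. See [13] for these cases and [14] for certain shears.

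The assertion fails for general matrices. The normal family is already curved [12, 18]. That failure is mild, however, since the normal family embeds with distortion exactly $\sqrt2$ [5, 7, 9]. Non-elliptical families are less well understood (see [2] for recent work on their barycenters). One may hope that some are Euclidean, or that all are Euclidean up to a constant.

**Contribution 1.** *For $d\ge2$, no location–scale family with all invertible matrices embeds in a Hilbert space with distortion $2/\sqrt3$ or less.*

### 1.2 Universality

The closest earlier work is that of Andoni, Naor and Neiman [4]. They show that the square root of any finite metric embeds almost isometrically in the Wasserstein space over $\mathbb R^3$. They design a separate measure for each point. In a scale family there is only one measure to design, and all the others are its linear images. This turns out to be enough.

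**Contribution 2.** *For $d\ge2$, a single two-parameter scale family contains every finite subset of the Wasserstein space over $\mathbb R^d$, up to rescaling and arbitrarily small error.*

### 1.3 Wasserstein manifold learning

The question of when the intrinsic $W_2$ metric is Euclidean is left open in [6]. Passing to the intrinsic metric often helps, as it does for smooth location families under the $L_2$ metric. For scale families under $W_2$, it can produce the hardest metrics there are.

**Contribution 3.** *For $d\ge4$, the intrinsic metric of a single location–scale family contains every finite metric space, up to rescaling and arbitrarily small error. For $d=3$ the same holds for planar graph metrics.*

### 1.4 Content

Section 2 gives the setting and two results valid for every base density. Section 3 presents the two examples, which are our main results. Section 4 discusses their scope. The proofs are in Section 5.

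## 2 General results

### 2.1 Setting

Let $\mathcal P_2(\mathbb R^d)$ be the space of probability measures with finite second moment, with the metric $W=W_2$. We write $W(X,Y)$ for the distance between the laws of $X$ and $Y$, and identify a density with its law. For a density $f\in\mathcal P_2(\mathbb R^d)$ and $X\sim f$, let $Af$ denote the law of $AX$, and let
$$\mathcal F(f)=\{\text{law of }AX+b:\ A\in \mathrm{GL}(\mathbb R^d),\ b\in\mathbb R^d\}.$$
The intrinsic distance $W_{\mathsf L}$ between two members is the infimum of the $W$-lengths of the paths in $\mathcal F(f)$ that join them.

The *distortion* $c(M)$ of a metric space $(M,\delta)$ is the infimum of the $D$ for which some map $e$ into a Hilbert space satisfies
$$\delta(q,q')\le\|e(q)-e(q')\|\le D\,\delta(q,q')\quad\text{for all }q,q'\in M. \tag{2.1}$$
A lower bound on $c(M)$ applies to every embedding method and every embedding dimension. Let $c_n(M)$ be the supremum of the distortions of the $n$-point subsets of $M$.

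A finite metric $(\delta_{ij})$ is *represented* in $M$ if, for every $\eta>0$, there are $q_1,\dots,q_n\in M$ and $\lambda>0$ with
$$|\lambda\,\delta(q_i,q_j)-\delta_{ij}|<\eta\quad\text{for all }i,j.$$
Its distortion is then at most $c_n(M)$.

### 2.2 A lower bound for every base density

For a real random variable $Y$ with mean $0$ and variance $1$, let $\rho(Y)=1-\frac12W(Y,-Y)^2$. This is the largest correlation in a coupling of $Y$ and $-Y$. It lies in $(0,1]$, and it equals $1$ exactly when $Y$ is symmetric.

**Proposition 2.1.** *Let $d\ge2$, and let $Y$ be any standardized one-dimensional projection of $X\sim f$. Then*
$$c(\mathcal F(f),W)\ge\frac{2}{\sqrt{3-\rho(Y)}}>\frac2{\sqrt3}.$$
*In particular, the distortion is at least $\sqrt2$ if some projection is symmetric. It equals $\sqrt2$ if $f$ is spherically symmetric.*

The spherically symmetric case is known [7, 9]. It shows that the bound is sharp at $\rho=1$.

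### 2.3 Compact sets of parameters

**Proposition 2.2.** *For any density $f\in\mathcal P_2(\mathbb R^d)$, the members of $\mathcal F(f)$ with $(A,b)$ in a fixed compact subset of $\mathrm{GL}(\mathbb R^d)\times\mathbb R^d$ embed, under $W$, in a Euclidean space with finite distortion.*

Any example with infinite distortion must therefore use a noncompact set of parameters.

## 3 Examples

### 3.1 Wasserstein metric

Write the points of $\mathbb R^d$ as $(x,w)$ with $x\in\mathbb R$ and $w=(y,z)\in\mathbb R\times\mathbb R^{d-2}$. Let $\gamma_k$ be the standard normal density on $\mathbb R^k$, and let $\gamma=\gamma_d$. Consider the two-parameter group
$$A_{a,t}(x,y,z)=(ax+ty,\ y,\ z),\qquad a>0,\ t\in\mathbb R.$$

**Theorem 3.1.** *Let $d\ge2$ and $r>0$. There is a $C^\infty$ density $f$ with*
$$f=\gamma\ \text{ on }\{x\le r\},\qquad \tfrac12\gamma\le f\le(1+|x|)\gamma\ \text{ on }\mathbb R^d,$$
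*such that every finite subset of $\mathcal P_2(\mathbb R^d)$ is represented in $(\{A_{a,t}f\},W)$.*

For large $r$, this density is close to $\gamma$ uniformly, in total variation, and in $W$. Yet its family is as hard to embed as any model on $\mathbb R^d$, parametric or not.

**Corollary 3.2.** *For this density, $c_n(\mathcal F(f),W)=c_n(\mathcal P_2(\mathbb R^d),W)$ for every $n$. This quantity tends to infinity for every $d\ge2$, and is at least a constant multiple of $\sqrt{\log n}$ for $d\ge3$.*

The idea is as follows. A normal density stretched far enough in the $x$ direction is almost invariant under shears. We add to it $n$ patterns, each sheared by a different amount. A suitable shear brings one pattern into focus and draws the others into thin filaments, which are cheap to erase. A background common to all the measures also appears in [4], where it carries the transport. The cheapness of filaments is the familiar mixing effect of shear flows.

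### 3.2 Intrinsic metric

A *graph metric* is the shortest-path metric on the vertices of a finite connected graph with positive edge lengths. Let $f_0$ be a spherically symmetric Student density with more than two degrees of freedom, scaled to have identity covariance.

**Theorem 3.3.** *Let $d\ge3$ and $\eta_0\in(0,1)$. There is a real-analytic density $f$ with $|f/f_0-1|\le\eta_0$ such that $(\mathcal F(f),W_{\mathsf L})$ represents every planar graph metric if $d=3$, and every finite metric if $d\ge4$.*

For $d\ge4$, some $n$-point subsets of this family therefore need distortion of order $\log n$, by the expander bound of [15]. No metric space is worse, by Bourgain's theorem [8]. For $d=3$, the bound of [17] for planar graphs gives order at least $\sqrt{\log n}$. Thus even exact knowledge of the intrinsic distances does not allow Isomap to reproduce them within any fixed factor.

The construction uses matrices close to rank one, for which only a one-dimensional projection of $X$ matters. A similar anisotropic limit is studied in [10]. We prescribe the projections through the Fourier slice theorem.

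## 4 Discussion

### 4.1 Scope

The theorems concern relative error. The configurations we construct are very small compared with the spread of their members, so they do not preclude embeddings with small additive error. The base densities are also specially designed, and in Theorem 3.1 we do not bound the derivatives of $f$. What the examples show is that the location–scale structure gives no distortion guarantee by itself, even when the base density is close to an elliptical one.

### 4.2 Open questions

We do not know whether $2/\sqrt3$ is the best constant valid for all densities. Nor do we know whether the intrinsic distortion of a connected component can be infinite when $d=2$. Finally, the proof of Theorem 3.1 allows $1+|x|$ to be replaced by any smaller function that is at least $1$ and tends to infinity. It leaves open the case where $f/\gamma$ is bounded above and away from zero.

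## 5 Technical details

We use $W$ also for nonnegative measures of equal finite mass, so that $W(C\mu,C\nu)=\sqrt C\,W(\mu,\nu)$. We need two standard facts [3, Sections 8.3–8.4].

First, if a weakly continuous path of nonnegative densities with finite second moments solves $\partial_sm_s+\operatorname{div}J_s=0$, then
$$W(m_0,m_S)\le\int_0^S\Big(\int|J_s|^2/m_s\Big)^{1/2}ds. \tag{5.1}$$
Second, a Lipschitz path $(\mu_s)$ in $\mathcal P_2$ with square-integrable velocity field $v_s$ has length
$$\int\inf\big\{\|v_s+v\|_{L^2(\mu_s)}:\ v\in L^2(\mu_s),\ \operatorname{div}(v\mu_s)=0\big\}\,ds. \tag{5.2}$$

### Proof of Proposition 2.1

Let $e$ satisfy (2.1). It extends to the closure of $\mathcal F(f)$, which contains the law of $vY$ for every $v\in\mathbb R^d$. Over couplings of two copies of $Y$, the correlation ranges over $[-\rho,1]$, where $\rho=\rho(Y)$. Hence, for unit vectors $v,v'$ at angle $\theta$,
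$$\tfrac12W(vY,v'Y)^2=1-\max(\cos\theta,-\rho\cos\theta).$$

Let $v$ range over a regular $4m$-gon on a unit circle, and put $\theta_0=\pi/2m$. Let $K(\theta)$ be the average of $\frac12\|e(vY)-e(v'Y)\|^2$ over the pairs at angle $\theta$. By Parseval's identity,
$$K(\theta)=\sum_{k=1}^{2m}a_k(1-\cos k\theta),\qquad a_k\ge0.$$
We claim that
$$\frac{K(\theta_0)}{1-\cos\theta_0}+\frac{K(\pi)}2\ge(1+\cos\theta_0)\,K(\pi/2).$$
It suffices to check each term $1-\cos k\theta$. For odd $k$, the left side is at least $2$ and the right side is at most $2$. For even $k$, the left side is at least $(1-\cos2\theta_0)/(1-\cos\theta_0)=2(1+\cos\theta_0)$, which bounds the right side.

By (2.1), $K(\theta_0)\le D^2(1-\cos\theta_0)$, $K(\pi)\le D^2(1-\rho)$ and $K(\pi/2)\ge1$. Letting $m\to\infty$ gives $D^2(3-\rho)\ge4$. Also $\rho>0$, since two nonconstant quantile functions have positive covariance.

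Now let $X$ be spherically symmetric, with identity covariance without loss of generality. By [12],
$$W(AX+b,BX+b')^2=|b-b'|^2+\min_{R\in O(d)}\|A-BR\|_F^2.$$
The quantity $\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|_F^2$ is at least this minimum, by polar decomposition. It is at most twice the minimum, by [5]. So $(b,(AA^\top)^{1/2})$ is an embedding with distortion at most $\sqrt2$. ∎

### Proof of Proposition 2.2

Identify $\mathcal F(f)$ with the manifold $M$ obtained as the quotient of the affine group by the closed stabilizer of $f$. Give $M$ any Riemannian metric. The coupling of $AX+b$ with $BX+b'$ shows that $W$ is locally bounded by a multiple of the Riemannian distance.

For $u\in C_c^\infty(\mathbb R^d)$, the function $q\mapsto\int u\,dq$ is smooth on $M$ and Lipschitz for $W$. These functions separate points.

They also separate tangent vectors. Indeed, any tangent vector at $q$ is the velocity of $g_tq$ for a one-parameter affine group $(g_t)$. Suppose it annihilates all these functions. Applying this to $u\circ g_s$ shows that $\int u\,d(g_sq)$ has zero derivative at every $s$. So $g_sq=q$, and the vector is zero.

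Let $M_0\subset M$ be compact. Near each point of $M_0\times M_0$, on or off the diagonal, finitely many of these functions therefore bound $W$ from above, up to a constant. A finite subcover gives the embedding. ∎

### Proof of Theorem 3.1

We first put the target configuration in a convenient form.

**Lemma 5.1.** *Let $\nu_1,\dots,\nu_n\in\mathcal P_2(\mathbb R^d)$ and $\eta>0$. There are probability densities $g_1,\dots,g_n\in C_c^\infty$, even in the first coordinate and with a common $w$-marginal, such that $|W(g_i,g_j)-W(\nu_i,\nu_j)|\le\eta$.*

*Proof.* Each step below changes the distances by an arbitrarily small amount. We may assume that all the $\nu_i$ are supported in a ball of diameter $D$.

Suppose finitely many isometries $T_l$ send this ball to sets at mutual distance at least $D$. For any probability weights $\pi_l$, replacing each $\nu_i$ by $\sum_l\pi_lT_l\nu_i$ preserves the pairwise distances. Indeed, mass moved between two of the balls costs at least $D^2$ per unit, and can be rematched within its own ball at cost at most $D^2$.

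Let $U_i$ have the $w$-marginal of $\nu_i$, multiplied by an independent random sign. It is bounded and centered. Let $U_i'$ be an independent copy and $Z$ an independent standard normal vector. Talagrand's inequality [19] and the bound $\mathrm{KL}\le\chi^2$ give, as in [11],
$$W(\tau Z+U_i,\tau Z)^2\le2\tau^2\big(\mathbb E\,e^{\langle U_i,U_i'\rangle/\tau^2}-1\big)=O(\tau^{-2}).$$
Approximating $\tau Z$ for large $\tau$, we find an independent, finitely supported $V$ for which every $W(V+U_i,V)$ is small.

Apply the replacement above with the isometries $(x,w)\mapsto(x+c_l,\pm w+v_l)$. Here the signs are equally likely, the $v_l$ follow the law of $V$, and the $c_l$ are far apart. The $w$-marginals become the laws of $V+U_i$. A small transport in $w$ makes them all equal to the law of $V$, and keeps the supports compact.

Apply the replacement again with the two isometries $(x,w)\mapsto(\pm(x+c),w)$, with equal weights and $c$ large. The measures become even in $x$. Finally, convolve them all with one narrow, smooth, radial bump. ∎

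Call $f$ *admissible* if $f=\gamma+\partial_y^2k$ for some $k\in C_c^\infty$, and $\frac12\gamma\le f\le(1+|x|)\gamma$. Such an $f$ is a probability density.

**Lemma 5.2.** *Let $f$ be admissible, let $\nu_1,\dots,\nu_n\in\mathcal P_2(\mathbb R^d)$, and let $\eta,r>0$. There are an admissible $\tilde f$ equal to $f$ on $\{x\le r\}$, matrices $A_i$ in the group $\{A_{a,t}\}$, and $\lambda>0$ such that*
$$|\lambda W(A_i\tilde f,A_j\tilde f)-W(\nu_i,\nu_j)|<7\eta\quad\text{for all }i,j.$$

*Proof.* We work in rescaled coordinates $(\xi,w)$, and write $S_t(\xi,y,z)=(\xi+ty,y,z)$. The parameters $\beta,T,x_0,\varepsilon$ are chosen in that order.

*Step 1: the patterns.* Take the $g_j$ from Lemma 5.1, with common marginal $m(w)$ and supports in a ball of diameter $D$. Let $B$ be the $D$-neighborhood of that ball. Define the shear-invariant function $\sigma(\xi,w)=\beta\gamma_{d-1}(w)$, with $\beta>0$ so small that
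$$2D^2\int_B\sigma\le\eta^2. \tag{5.3}$$
Let $\omega=\theta(\xi)m(w)$, where $\theta\in C_c^\infty$ is an even probability density so spread out that $\omega\le\sigma/8n$.

On each line parallel to the $\xi$-axis, $g_j-\omega$ has zero integral and zero first moment. Hence $g_j-\omega=\partial_\xi^2K_j$ with $K_j\in C_c^\infty$. For $T\ge1$, set
$$t_j=jT,\qquad H_j=(\partial_\xi+t_j^{-1}\partial_y)^2K_j,$$
$$H=\sum_jH_j\circ S_{t_j}=\partial_y^2\sum_jt_j^{-2}\,K_j\circ S_{t_j}. \tag{5.4}$$
As $T\to\infty$, $H_j\to g_j-\omega$ uniformly, with supports in a fixed compact set. So for large $T$ we have $H_j\ge-\sigma/4n$, and therefore $H\ge-\sigma/4$.

*Step 2: each shear focuses one pattern.* We have $H\circ S_{-t_i}=\sum_jH_j\circ S_{t_j-t_i}$. Fix $j\ne i$, and write $s=t_j-t_i$, $K=K_j$, and $\overline L=L\circ S_s$ for any function $L$. The chain rule gives
$$\overline{K_{\xi\xi}}=s^{-1}\big(\partial_y\overline{K_\xi}-\partial_\xi\overline{K_y}\big),\qquad \overline{K_{\xi y}}=\partial_\xi\overline{K_y},\qquad \overline{K_{yy}}=(\partial_y-s\partial_\xi)\overline{K_y}.$$
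Shears preserve $L^2$ norms, and $T\le|s|\le nT$. It follows that
$$\overline{H_j}=\overline{K_{\xi\xi}}+2t_j^{-1}\overline{K_{\xi y}}+t_j^{-2}\overline{K_{yy}}$$
is the divergence of a compactly supported field of $L^2$ norm $O(1/T)$. The same is clearly true of $H_i-(g_i-\omega)$.

On the supports of these fields, $w$ stays in a compact set independent of $T$, so $\sigma$ is bounded below there. We can thus fix $T$ so that, for every $i$,
$$H\circ S_{-t_i}=g_i-\omega+\operatorname{div}J_i,\qquad J_i\in C_c^\infty,\qquad 2\int|J_i|^2/\sigma\le\eta^2. \tag{5.5}$$

*Step 3: inserting the patterns.* Choose $x_0>r+1$ such that $x_0>2+\max(H/\sigma)$ and $k=0$ on $\{x\ge x_0-1\}$. Define
$$\tilde f(x,w)=f(x,w)+\frac{\gamma_1(x_0)}\beta\,H\Big(\frac{x-x_0}\varepsilon,w\Big),\qquad A_i=A_{1/\varepsilon,\,t_i}.$$
For small $\varepsilon$, the perturbation is supported in $|x-x_0|\le1$. There,
$$\tilde f/\gamma-1=(H/\sigma)\,\gamma_1(x_0)/\gamma_1(x),$$
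and the last ratio tends to $1$ uniformly on the support as $\varepsilon\to0$. Together with (5.4), this shows that $\tilde f$ is admissible for small $\varepsilon$.

Put
$$G(\xi,w)=\frac{\beta f(x_0+\varepsilon\xi,w)}{\gamma_1(x_0)},\qquad \lambda^2=\int G=\frac{\beta}{\varepsilon\gamma_1(x_0)}.$$
Then $G\to\sigma$ uniformly on compact sets as $\varepsilon\to0$. Up to a translation common to all $i$, the measure $\lambda^2A_i\tilde f$ has density $M_i=(G+H)\circ S_{-t_i}$. Hence
$$\lambda W(A_i\tilde f,A_j\tilde f)=W(M_i,M_j).$$

*Step 4: shearing the background is cheap.* The function $\Psi=-\gamma+y\,\partial_yk-k$ satisfies $\partial_y\Psi=yf$. Moreover $E:=\int(\partial_x\Psi)^2/f$ is finite, because the integrand equals $x^2\gamma$ outside a compact set. Set
$$P(\xi,w)=\frac{\beta\varepsilon}{\gamma_1(x_0)}(\partial_x\Psi)(x_0+\varepsilon\xi,w).$$
Then $\partial_yP=y\,\partial_\xi G$, and $\int P^2/G=\varepsilon^2\lambda^2E=O(\varepsilon)$.

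The path $m_s=G\circ S_{-s}+H\circ S_{-t_i}$, for $0\le s\le t_i$, ends at $M_i$ and satisfies
$$\partial_sm_s=-(\partial_yP)\circ S_{-s}=-(s\partial_\xi+\partial_y)(P\circ S_{-s}).$$
Since $H$ has compact support and $H\ge-\sigma/4$, we have $m_s\ge\frac12G\circ S_{-s}$ for all these $s$ when $\varepsilon$ is small. By (5.1),
$$W(M_i,m_0)\le\int_0^{t_i}\Big(2(1+s^2)\int P^2/G\Big)^{1/2}ds=O(\sqrt\varepsilon).$$
This is at most $\eta$ for small $\varepsilon$.

*Step 5: erasing the other patterns is cheap.* Let $R=G-\omega$, which is nonnegative for small $\varepsilon$. By (5.5), $m_0-(R+g_i)=\operatorname{div}J_i$. For small $\varepsilon$, both $m_0$ and $R+g_i$ are at least $\sigma/2$ on the support of $J_i$. Applying (5.1) to their linear interpolation gives $W(m_0,R+g_i)\le\eta$.

*Step 6: the background offers no shortcut.* Leaving $R$ in place shows that $W(R+g_i,R+g_j)\le W(g_i,g_j)$.

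Conversely, take an optimal plan from $R+g_i$ to $R+g_j$, and split it proportionally according to the summands. Keep the part that goes from $g_i$ to $g_j$. Match the rest of $g_i$ to the rest of $g_j$ arbitrarily, at cost at most $D^2$ per unit. In the original plan, this remaining mass went to $R$. At most $\int_BR$ of it landed in $B$, and the rest already cost at least $D^2$ per unit. By (5.3), for small $\varepsilon$,
$$W(g_i,g_j)^2\le W(R+g_i,R+g_j)^2+D^2\int_BR\le W(R+g_i,R+g_j)^2+\eta^2.$$

Steps 4 and 5 contribute an error of at most $4\eta$ to $W(M_i,M_j)$. Step 6 and Lemma 5.1 contribute at most $\eta$ each. ∎

We now prove the theorem. List all finite tuples from a countable dense subset of $\mathcal P_2(\mathbb R^d)$, each one infinitely often. Start from $f^{(0)}=\gamma$. Obtain $f^{(l)}$ from $f^{(l-1)}$ by applying Lemma 5.2 to the $l$th tuple, with $\eta=1/l$ and threshold $r_l$, where $r=r_1<r_2<\cdots\to\infty$.

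The sequence is eventually constant on each half-space $\{x\le r_l\}$. Its limit $f$ is therefore smooth and obeys the stated bounds, and it is a density by dominated convergence. Since $f=f^{(l)}$ on $\{x\le r_{l+1}\}$,
$$W(f,f^{(l)})^2\le4\int_{x>r_{l+1}}(x^2+|w|^2)(1+|x|)\gamma.$$
Stage $l$ involves finitely many matrices and strict inequalities, and $W(Af,Af^{(l)})\le\|A\|\,W(f,f^{(l)})$. So we may choose $r_{l+1}$, after stage $l$, large enough that those inequalities remain true for $f$. ∎

### Proof of Corollary 3.2

The equality follows from Theorem 3.1 and the inclusion $\mathcal F(f)\subset\mathcal P_2(\mathbb R^d)$.

For $d\ge3$, we use [4, Theorem 1]: for every finite metric $(\delta_{ij})$, the metric $(\sqrt{\delta_{ij}})$ is represented in $\mathcal P_2(\mathbb R^3)$. Take $\delta$ to be the metric of a bounded-degree expander on $n$ vertices. In any Hilbert embedding, the mean squared distance over all pairs is at most a constant times its mean over edges. The mean of $\delta_{ij}$ is of order $\log n$, so the distortion is at least of order $\sqrt{\log n}$.

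For $d=2$, we need that $c_n(\mathcal P_2(\mathbb R^2))$ is unbounded. To our knowledge this fact is due to Austin and Naor (unpublished; see [4]). We include a derivation, using an averaging argument in the style of [1]. It rests on the theorem of [16] that the probability measures on the grid $\{0,\dots,m\}^2$, under $W_1$, need distortion at least of order $\sqrt{\log m}$ to embed in $L_1$.

Let $V$ be the space of signed measures of total mass zero on the grid, with the $W_1$ norm for the $\ell_1$ ground distance. Given finitely many elements of $V$, let $\kappa$ be a large multiple of the counting measure. Then, for these elements,
$$W(\kappa+\mu,\kappa+\nu)^2=\|\mu-\nu\|.$$
The lower bound holds because $|p|_2^2\ge|p|_1$ on $\mathbb Z^2$. For the upper bound, route an optimal flow along unit edges, using $\kappa$ to supply the outflow at each vertex.

Suppose $c_n(\mathcal P_2(\mathbb R^2))<D$ for all $n$. By Tychonoff's theorem, there is a symmetric, conditionally negative definite kernel $N$ on $V$ with
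$$\|\mu-\nu\|\le N(\mu,\nu)\le D^2\|\mu-\nu\|.$$
Average $a^{-1}N(a\mu+b,a\nu+b)$ with an invariant mean on the solvable group of maps $\mu\mapsto a\mu+b$, where $a>0$ and $b\in V$. The result obeys the same bounds. It has the form $\psi(\mu-\nu)$, with $\psi$ even, continuous, negative definite and homogeneous of degree one.

Thus $e^{-\psi}$ is the characteristic function of a symmetric $1$-stable law, and $\psi(\mu)=\int|\langle\mu,s\rangle|\,\Gamma(ds)$ for its spectral measure $\Gamma$. This embeds $V$ in $L_1$ with distortion at most $D^2$, which contradicts [16] for large $m$. ∎

### Proof of Theorem 3.3

List the connected simple graphs with positive rational edge lengths, each one infinitely often, keeping only the planar ones if $d=3$. Every finite metric is a graph metric. So it suffices to realize the $k$th graph, up to scale, with relative error tending to zero as $k\to\infty$.

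Choose disjoint open caps $U_k$ in an open hemisphere of $S^{d-1}$. Draw the $k$th graph in $U_k$, with smooth arcs that meet only at common endpoints. Call the drawing $\Gamma_k$.

*Step 1: a map of the sphere that retains the graph metric.* Fix $k$, drop it from the notation, and put $\eta=1/(k+1)$. Let $u_i$ be the vertices, $\delta_{ij}$ their graph distances, and $\Delta=\max\delta_{ij}$.

There is a smooth even map $E:S^{d-1}\to\mathbb R^{d+1}$, supported in $U\cup-U$ and injective on $\Gamma$, that gives each edge its prescribed length. To build it, let the first $d$ coordinates equal a small multiple of $u$ near $\Gamma$, so that all edges are too short. In the last coordinate, put a bump near the middle of each edge, away from the other edges, and adjust its height.

Let $\chi:S^{d-1}\to[0,1]$ be smooth, even, supported in $U\cup-U$, and equal to $1$ exactly on $\Gamma\cup-\Gamma$. Put
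$$F=(E,L\chi):S^{d-1}\to\mathbb R^N,\qquad N=d+2.$$
We claim that, for all large $L$,
$$\text{every path in }F(S^{d-1})\text{ from }F(u_i)\text{ to }F(u_j)\text{ has length at least }(1-\eta)\delta_{ij}. \tag{5.6}$$
A shorter path would have last coordinate at least $L-\Delta$. Its first $d+1$ coordinates would therefore trace a path in $E(\{\chi\ge1-\Delta/L\})$. These compact sets decrease to $E(\Gamma)$. If such paths existed for arbitrarily large $L$, the Arzelà–Ascoli theorem and lower semicontinuity of length would give a path in $E(\Gamma)$ of length at most $(1-\eta)\delta_{ij}$. This is impossible, and (5.6) follows.

*Step 2: one-dimensional laws.* Let $p_0$ be the one-dimensional marginal of $f_0$. It is a Student density, so $1/p_0$ grows polynomially. By Gram–Schmidt, choose real odd Schwartz functions $e_{k,m}$, for $k\ge1$ and $m\le N$, that are orthonormal in $L^2(ds/p_0)$ and have Fourier transforms supported in $[-2,-1]\cup[1,2]$.

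For fixed $k$ and small $\alpha\in\mathbb R^N$,
$$P_\alpha=p_0+\sum_m\alpha_me_{k,m}'$$
is a density with mean $0$ and variance $1$, and $P_\alpha\ge p_0/2$. Its quantile function $Q_\alpha$ satisfies
$$\partial_{\alpha_m}Q_\alpha=-(e_{k,m}/P_\alpha)\circ Q_\alpha.$$
These derivatives are uniformly bounded and pointwise continuous in $\alpha$. Hence $\alpha\mapsto Q_\alpha$ is $C^1$ into $L^2(0,1)$. By orthonormality, its derivative at $0$ is an isometry. On the line, $W$ is the $L^2$ distance between quantile functions. So, for $\alpha,\alpha'$ in a small ball around $0$,
$$(1-\eta)|\alpha-\alpha'|\le W(P_\alpha,P_{\alpha'})\le(1+\eta)|\alpha-\alpha'|. \tag{5.7}$$

Let $\zeta_k$ be a primitive of $-e_{k,N}/p_0$, and let $C_k$ be its finite Lipschitz constant. Fix $L_k>2C_k\Delta_k$ so that (5.6) holds.

*Step 3: the density.* Define $h_k$ by
$$\hat h_k(\tau u)=\sum_mF_{k,m}(u)\,\widehat{e'_{k,m}}(\tau),\qquad\tau\ge0,\ u\in S^{d-1}.$$
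This is a smooth, real, even function supported in a fixed annulus. So $h_k$ is a real Schwartz function, all of whose moments vanish.

Set $f=f_0+\sum_ka_kh_k$, where the $a_k>0$ are small enough that:

- the series converges in the Schwartz space, and $|f/f_0-1|\le\eta_0$;
- the set $a_kF_k(S^{d-1})$ lies in the ball where (5.7) holds;
- $a_k\Delta_k\le1/(k+1)$.

Then $f$ is a positive density with mean zero and identity covariance. It is real-analytic because $f-f_0$ is band-limited.

Let $X\sim f$. By the Fourier slice theorem, $\langle u,X\rangle$ has density
$$p_u=p_0+\sum_{k,m}a_kF_{k,m}(u)\,e'_{k,m},$$
where at most one $k$ contributes for each $u$. Integration by parts and orthonormality give
$$\int\zeta_k\,(p_u-p_0)=a_kL_k\chi_k(u)\quad\text{for all }u\in S^{d-1}. \tag{5.8}$$

Fix $k$ and drop it again. Choose $R(u)\in SO(d)$ with first row $u$, depending smoothly on $u\in U$. Let $D_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, and let $q_i$ be the law of $D_\varepsilon R(u_i)X$.

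*Step 4: lower bound.* Consider a path in $\mathcal F(f)$ from $q_i$ to $q_j$, of length $\ell\le a\Delta$. Its first marginals form a path of length at most $\ell$. For standardized $Y,Y'$ and $s,s'>0$,
$$W(b+sY,b'+s'Y')^2=(b-b')^2+(s-s')^2+ss'\,W(Y,Y')^2.$$
The standard deviation of the first marginal starts at $1$, so it stays at least $1-\eta$. The standardized first marginals thus form a continuous path of length at most $\ell/(1-\eta)\le2a\Delta$.

Each standardized marginal is $p_u$ for some $u$. Since $\zeta$ is $C$-Lipschitz, (5.8) gives $\chi(u)\ge1-2C\Delta/L>0$. Hence $u\in U\cup-U$ and $p_u=P_{aF(u)}$. By (5.7), the points $F(u)$ trace a continuous path from $F(u_i)$ to $F(u_j)$, of length at most $\ell/(a(1-\eta)^2)$. Applying (5.6) gives $\ell\ge(1-\eta)^3a\delta_{ij}$. Paths longer than $a\Delta$ satisfy this bound trivially. So, for every $\varepsilon>0$,
$$W_{\mathsf L}(q_i,q_j)\ge(1-\eta)^3a\,\delta_{ij}.$$

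*Step 5: upper bound.* Let $u(s)$ parametrize an edge. The vector $Z_s=R(u(s))X$ has a positive smooth density $g_s$ and a linear velocity field $v_s$. A linear map sends divergence-free fields for a measure to divergence-free fields for its image. By (5.2), the path of laws of $D_\varepsilon Z_s$ therefore has length
$$\int\inf\big\{\|D_\varepsilon(v_s+v)\|_{L^2(g_s)}:\ \operatorname{div}(vg_s)=0\big\}\,ds.$$
As $\varepsilon\downarrow0$, the integrand decreases to the infimum of the norm of the first component of $v_s+v$.

For $\psi\in C_c^\infty$ and $m\ge2$, consider the field $v$ with first component $\partial_m\psi/g_s$, with $m$th component $-\partial_1\psi/g_s$, and with all other components zero. It satisfies $\operatorname{div}(vg_s)=0$. A function orthogonal in $L^2(g_s)$ to all these first components has vanishing distributional derivatives $\partial_m$ for $m\ge2$. It thus depends only on the first coordinate. The limiting integrand is consequently at most
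$$\big\|\,\mathbb E[\langle\dot u,X\rangle\mid\langle u,X\rangle]\,\big\|_{L^2}.$$

This conditional expectation is a velocity field for the path $p_{u(s)}$. On the line, the only square-integrable divergence-free field is zero, so by (5.2) its norm integrates to the length of that path. Since $\chi=1$ on the edge, (5.7) bounds this length by $(1+\eta)a$ times the prescribed length of the edge.

There are finitely many edges. By dominated convergence, for small $\varepsilon$,
$$W_{\mathsf L}(q_i,q_j)\le(1+2\eta)a\,\delta_{ij}\quad\text{for all }i,j.$$
Together with Step 4, this proves the theorem. ∎
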